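\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\arabic*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{main}{Main theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\AG}{\mathtt{AG}}
\newcommand{\CL}{\mathsf{CL}}
\newcommand{\CSR}{\mathsf{CSR}}
\newcommand{\CC}{\mathsf{CCSR}}
\newcommand{\GP}{\mathsf{GPCL}}
\newcommand{\AB}{\mathsf{AB}}
\newcommand{\LI}{\mathsf{LI}}
\newcommand{\can}[1]{\langle #1\rangle}
\newcommand{\coop}[4]{\can{#1}(#2;\can{#3}#4)}
\newcommand{\ga}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\gd}[1]{[\![#1]\!]}
\newcommand{\at}{\mathrm{at}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\Tg}{\mathrm{Tg}}

\title{Interpolation for abilities and liabilities\\ in conditional strategic reasoning}
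\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Li and Ju axiomatized the ability fragment and the liability fragment of the Logic for Cooperating Conditional Strategic Reasoning $\CC$. We ask what language is needed to state the interpolants of entailments in these fragments. We assume at least two agents, and we compare languages that are invariant under unravelling. Neither fragment has Craig interpolation. Each has a least extension with Craig interpolation, namely the corresponding fragment of Group Protecting Coalition Logic $\GP$. The two repairs cannot be combined: $\GP$ lacks Craig interpolation, and among the extensions of $\CC$ that have it, none is least. Nevertheless, the properties implicitly definable in $\CC$ are exactly those explicitly definable in $\GP$, and $\GP$ is the least extension of $\CC$ with $\Delta$-interpolation. The proof shows that any two games attaining the same goal assignments are connected by four steps of adding or removing redundant actions. The results hold over all concurrent game models, and also over those with finitely many actions at each state.
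\end{abstract}

\section{Introduction}

\subsection{Abilities, liabilities and their interpolants}

The logic $\CSR$ (also written $\mathsf{ConStR}$) of Goranko and Ju \cite{GJ} adds three conditional operators to Coalition Logic $\CL$ \cite{Pauly}. One of them is $\coop{A}{\phi}{B}{\psi}$, which says that $A$ can guarantee $\phi$ in a way that lets $B$ guarantee $\psi$. Li and Ju \cite{LJ} call the logic of this operator $\CC$. They gave complete calculi for its \emph{ability fragment}, in which the operator occurs only positively, and its \emph{liability fragment}, in which it occurs only negatively.

Their countermodels are built from \emph{abstract game forms}, which attach goals to all the restrictions of an action profile at once. The operator itself mentions only two restrictions, those to $A$ and to $A\cup B$. Is the extra structure just a device of the proof, or do the fragments already depend on it? Interpolation makes the question precise: \emph{when one ability formula entails another, what language do we need to state the reason in their common vocabulary?}

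\begin{example}
Let Alice ($a$) and Bob ($b$) be the only agents. The ability formula
\[
\can{a}(p\wedge e)\wedge\can{b}(q\wedge(\neg e\vee r))
\]
entails the ability formula
\[
\coop{a}{p}{b}{e'}\vee\coop{b}{q}{a}{(r\wedge\neg e')}.
\]
The reason is this: \textbf{Alice has an action guaranteeing $p$ and Bob has an action guaranteeing $q$ which together yield $r$.} If $e'$ holds at the outcome of these actions, the first disjunct is true. Otherwise, the second is. The bold sentence gives goals to $\{a\}$, $\{b\}$ and $\{a,b\}$ at once. We will see that $\CSR$ cannot express it.
\end{example}

Such sentences are the primitives of Group Protecting Coalition Logic $\GP$, introduced by Goranko and Enqvist \cite{GE}. This logic contains $\CC$, and it is decidable \cite{EG}.

\paragraph{Some related work}
$\CL$ has Craig interpolation; see \cite{PS}. Olkhovikov \cite{Olk} found failures of interpolation in stit logic. We know of no earlier results on interpolation for $\CC$, $\CSR$ or $\GP$. Least extensions with interpolation were determined by ten Cate \cite{tC} for several modal languages, and by ten Cate and Comer \cite{tCC} for fragments of first-order logic. From them we take the idea of enclosing a formula between two formulas with fresh letters. $\Delta$-interpolation comes from abstract model theory \cite{MSS}. We also use two standard modal techniques: amalgamation of models along a bisimulation \cite{AvBN}, and quantification over atoms up to bounded bisimilarity \cite{Visser}.

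\subsection{Our work}

We answer the question for both fragments and for the whole of $\CC$. The terms below are defined in Section~\ref{s:prel}. In particular, every \emph{extension} is required to be invariant under unravelling.

\begin{main}
Let the set of agents be finite, with at least two members.
\begin{enumerate}
\item Some entailment between ability formulas of $\CC$ has no interpolant in $\CSR$. The same holds for liability formulas.
\item The ability fragment of $\GP$ is the least extension of the ability fragment of $\CC$ with Craig interpolation. The same holds for the liability fragments.
\item $\CC$ has extensions with Craig interpolation, but no least one. $\GP$ lacks Craig interpolation.
\item A class of pointed models is implicitly definable in $\CC$ if and only if it is definable in $\GP$. Moreover, $\GP$ is the least extension of $\CC$ with $\Delta$-interpolation.
\end{enumerate}
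All four statements also hold when only models with finitely many actions at each state are admitted.
\end{main}

Section~\ref{s:strategy} outlines the proofs, and Section~\ref{s:forms} supplies their common tools. Sections~\ref{s:fail} to~\ref{s:delta} prove the four statements in order. The only external result we use is a theorem on digraphs from \cite{AHL}, which is needed for the finite version of (4).

\section{Preliminaries}\label{s:prel}

\subsection{Concurrent game models}

Fix a set $\AG$ of $n\geq2$ agents and a countably infinite set of atoms. Coalitions are subsets of $\AG$. The letters $P,Q$ denote finite sets of atoms.

A \emph{game} $G$ over a set $X$ has a nonempty set $G_c$ of actions for each agent $c$, and an outcome function from $\prod_cG_c$ to $X$. We use the following notation.
\begin{itemize}
\item A \emph{joint action} is a tuple $\sigma$ with $\sigma(c)\in G_c\cup\{*\}$, where $*$ is not an action and marks an absent agent. Its domain is $\dom(\sigma)=\{c\mid\sigma(c)\neq*\}$. It is a \emph{profile} if its domain is $\AG$. The joint action with empty domain is $\epsilon$.
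\item $\sigma|C$ results from $\sigma$ by replacing the entries outside $C$ with $*$. If $\sigma$ and $\tau$ have disjoint domains, $\sigma\cup\tau$ is their combination.
\item $G(\sigma)$ is the set of outcomes of the profiles extending $\sigma$.
\item For $f:X\to Y$, the game $fG$ over $Y$ results from applying $f$ to the outcomes.
\end{itemize}

A \emph{concurrent game model} gives each of its states $s$ a set $L^s$ of atoms and a game $G^s$ over the set of states. The members of $G^s(\epsilon)$ are the \emph{successors} of $s$. The model is \emph{action-finite} if each $G^s$ has finitely many actions. We refer to a pointed model simply as a \emph{state}. If $G$ is a game over a set of states, $\st(L,G)$ is a new state with label $L$ and game $G$, attached to the disjoint union of their models. We do not distinguish $s$ from $\st(L^s,G^s)$.

The \emph{unravelling} of $s$ has as states the finite sequences of profiles that can be played from $s$, with the empty sequence as its root. A sequence $h$ inherits the label and the actions of the state it leads to, and the outcome of $\rho$ at $h$ is $h\rho$. A \emph{$P$-variant} of $s$ results from its unravelling by changing the values of atoms outside $P$ in any way.

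\subsection{The logics $\CC$ and $\GP$ and their fragments}

At a state $s$, a joint action $\sigma$ \emph{guarantees} $\phi$ if $\phi$ holds throughout $G^s(\sigma)$. Given coalitions $C,D$ and formulas $\phi,\psi$, call $\sigma$ \emph{good} if it has domain $C$ and guarantees $\phi$. Let $\tau$ range over the joint actions with domain $D-C$. The logic $\CSR$ extends propositional logic with operators expressing:
\begin{itemize}
\item[$O_c$:] for some good $\sigma$ and some $\tau$, $\sigma\cup\tau$ guarantees $\psi$;
\item[$O_\beta$:] for every good $\sigma$ there is $\tau$ such that $\sigma\cup\tau$ guarantees $\psi$;
\item[$O_\alpha$:] there is $\tau$ such that for every good $\sigma$, $\sigma\cup\tau$ guarantees $\psi$.
\end{itemize}
$\CC$ has only the first operator, written $\coop{C}{\phi}{D}{\psi}$. Its dual is $[C](\phi;[D]\psi)=\neg\coop{C}{\neg\phi}{D}{\neg\psi}$. The operator $\can{C}\phi$ of $\CL$ is $\coop{C}{\phi}{\emptyset}{\top}$.

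$\GP$ extends propositional logic with formulas $\ga\gamma$, where the \emph{goal assignment} $\gamma$ maps coalitions to formulas. The formula $\ga\gamma$ is true if there is a profile $\rho$ such that $\rho|C$ guarantees $\gamma(C)$ for every $C$. Its dual $\gd\gamma$ is true if for every profile $\rho$ there is $C$ such that some outcome of $\rho|C$ satisfies $\gamma(C)$. The operator $O_c$ is the case in which only $C$ and $C\cup D$ have goals other than $\top$.

The \emph{ability fragments} $\CC_\AB$ and $\GP_\AB$ are generated from $\top$, $\bot$ and literals by $\wedge$, $\vee$ and the respective operator. The \emph{liability fragments} $\CC_\LI$ and $\GP_\LI$ use the duals instead. Up to equivalence, liability formulas are the negations of ability formulas. The formula $\Box\phi$, saying that all successors satisfy $\phi$, can be written in both fragments of $\CC$: as $\can\emptyset\phi$, and as $[\AG](\phi;[\emptyset]\bot)$.

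\emph{Depth} means modal depth. Up to equivalence, there are finitely many $\GP$ formulas over $P$ of depth at most $d$.

\subsection{Interpolation and implicit definitions}

\begin{definition}[Languages and interpolation]
A \emph{language} is a set of formulas. Each formula $\phi$ has a finite set $\at(\phi)$ of atoms and a truth value at each state, and has the same value at $s$ as at all $\at(\phi)$-variants of $s$. A language $\mathcal L'$ \emph{extends} $\mathcal L$ if each $\phi\in\mathcal L$ is equivalent to some $\phi'\in\mathcal L'$ with $\at(\phi')\subseteq\at(\phi)$.

An \emph{interpolant} for $\phi\models\psi$ is a formula $\theta$ with $\phi\models\theta\models\psi$ and $\at(\theta)\subseteq\at(\phi)\cap\at(\psi)$. A language has \emph{Craig interpolation} if it contains an interpolant for each of its entailments.
\end{definition}

\begin{definition}[Implicit definitions]
Let $\phi\models\psi$ and $P=\at(\phi)\cap\at(\psi)$. The pair $(\phi,\psi)$ is an \emph{implicit definition} if every state has a $P$-variant satisfying $\phi$ or a $P$-variant falsifying $\psi$. It defines the class $\mathcal K$ of states having a $P$-variant that satisfies $\phi$. A language has \emph{$\Delta$-interpolation} if it contains an interpolant for each of its implicit definitions.
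\end{definition}

Thus both membership and non-membership in $\mathcal K$ can be certified with auxiliary atoms.

\begin{lemma}\label{l:unique}
In this situation, a formula $\theta$ over $P$, in any language, is an interpolant if and only if it defines $\mathcal K$.
\end{lemma}
\begin{proof}
An interpolant is true at $s$ if a $P$-variant of $s$ satisfies $\phi$, and false at $s$ if a $P$-variant falsifies $\psi$. So it defines $\mathcal K$. Conversely, every model of $\phi$ is in $\mathcal K$. If $s\in\mathcal K$, we can make $\phi$ true in its unravelling by changing only atoms in $\at(\phi)-P$. The result is an $\at(\psi)$-variant satisfying $\psi$, so $s\Vdash\psi$.
\end{proof}

\section{Our proof strategy}\label{s:strategy}

First, we prove a \emph{naming lemma}: with auxiliary atoms, $\CC$ implicitly defines every $\GP$ formula, and it does so within each fragment. By Lemma~\ref{l:unique}, this gives all the minimality claims.

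Second, we prove \emph{amalgamation lemmas}, which merge two states that are related over their common atoms. One of them concerns $\GP_\AB$. Another concerns an equivalence that depends on the choice of an agent. It yields one extension of $\CC$ with Craig interpolation for each agent, and two of these have no such extension below them both.

Third, we prove a \emph{zigzag lemma}. States that agree on $\GP$ cannot always be amalgamated, but their games are connected through a chain of three other games. No implicit definition can tell two neighbours in this chain apart.

\paragraph{Remarks}
Every construction below produces action-finite states from action-finite states. Hence each proof can be read with ``state'' meaning ``action-finite state'' throughout, and we do not give the finite versions separately.

\section{Abstract game forms, their realization and a transfer lemma}\label{s:forms}

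The next definition is a version of the regular abstract game forms of \cite{LJ}, with sets of outcomes in place of sets of formulas.

\begin{definition}[Forms and targets]
A \emph{form} $F$ over $X$ has nonempty action sets $F_c$ and a nonempty set $F(\sigma)\subseteq X$ for each joint action $\sigma$, such that $F(\sigma)\subseteq F(\sigma|C)$ for all $C$. For $f:X\to Y$, put $(fF)(\sigma)=f[F(\sigma)]$.

A \emph{target} $T$ maps coalitions to subsets of $X$. A \emph{witness} for $T$ in $F$ is a pair $(\sigma,x)$ such that
\[
x\in F(\sigma)\cap T(\AG)\qquad\text{and}\qquad F(\sigma|C)\subseteq T(C)\text{ for all }C\neq\AG.
\]
$\Tg(F)$ is the set of targets having a witness.
\end{definition}

Every game $G$ is a form. By extending $\sigma$ to a profile with outcome $x$, we see that $T\in\Tg(G)$ if and only if some profile $\rho$ has $G(\rho|C)\subseteq T(C)$ for all $C$. Note also that $T$ has a witness in $fF$ if and only if $C\mapsto f^{-1}[T(C)]$ has a witness in $F$ with the same joint action.

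We turn forms into games by the modular sum construction used in \cite{Pauly,LJ}.

\begin{definition}[Realization]
For each nonempty $X$, fix an abelian group $\Gamma$, finite if $X$ is finite, and surjections $h_Y:\Gamma\to Y$ for all nonempty $Y\subseteq X$. Let $F$ be a form over $X$. In the game $R(F)$, agent $c$ has the action set $(F_c\cup\{*\})\times\Gamma$. The \emph{core} $\bar\sigma$ of a joint action $\sigma$ of $R(F)$ is the joint action of $F$ obtained by erasing the group components. The outcome of a profile $\rho$ is $h_{F(\bar\rho)}(z)$, where $z$ is the sum of its group components.
\end{definition}

\begin{lemma}[Realization]\label{l:real}
\leavevmode
\begin{enumerate}
\item As one agent varies its group component in a profile $\rho$, the outcome ranges over $F(\bar\rho)$.
\item If $\sigma$ is not a profile, then $R(F)(\sigma)=F(\bar\sigma)$.
\item $\Tg(R(F))=\Tg(F)$. Hence, for a map $w$ from $X$ to states, $\st(L,wR(F))\Vdash\ga\gamma$ if and only if $C\mapsto\{x\mid w(x)\Vdash\gamma(C)\}$ is in $\Tg(F)$.
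\end{enumerate}
\end{lemma}
\begin{proof}
(1) is immediate. For (2), every profile $\rho$ extending $\sigma$ has its outcome in $F(\bar\rho)\subseteq F(\bar\sigma)$. If the absent agents play actions $(*,z)$, then $\bar\rho=\bar\sigma$, and (1) gives the other inclusion. By (1) and (2), the witnesses for $T$ in $F$ are exactly the pairs $(\bar\sigma,x)$ such that $(\sigma,x)$ is a witness for $T$ in $R(F)$. This gives (3).
\end{proof}

Let $F$ be a form over $X$, $F'$ a form over $Y$, and $Z\subseteq X\times Y$. We write $Z[U]$ for the image of $U$ under $Z$, and $\pi_1,\pi_2$ for the projections of $Z$. A joint action $\sigma'$ of $F'$ \emph{answers} a joint action $\sigma$ of $F$ if
\[
F'(\sigma'|C)\subseteq Z[F(\sigma|C)]\quad\text{for all }C\neq\AG.
\]
In that case $\sigma'|D$ answers $\sigma|D$ for every $D$. This condition is modelled on the bisimulations for $\GP$ in \cite{GE,EG}.

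\begin{definition}[Responses]
A \emph{response} from $F$ to $F'$ along $Z$ is a set $S$ of pairs $(\sigma,\sigma')$, with $\sigma'$ answering $\sigma$, such that:
\begin{itemize}
\item[(S1)] if $(\sigma,\sigma')\in S$, then $(\sigma|C,\sigma'|C)\in S$ for all $C$;
\item[(S2)] for all $\sigma$ and $x\in F(\sigma)$, there are $\sigma'$ and $y\in F'(\sigma')$ with $(\sigma,\sigma')\in S$ and $(x,y)\in Z$.
\end{itemize}
For a joint action $\sigma$ of $F$, put
\[
K_S(\sigma)=\{(x,y)\in Z\mid x\in F(\sigma),\text{ and }y\in F'(\sigma')\text{ for some }(\sigma,\sigma')\in S\}.
\]
\end{definition}

\begin{lemma}[Transfer]\label{l:transfer}
$K_S$ is a form over $Z$, and $\pi_1K_S=F$. If $(\sigma,y)$ is a witness for $T$ in $\pi_2K_S$, then $(\sigma',y)$ is a witness for $T$ in $F'$ for some $(\sigma,\sigma')\in S$. In particular, $\Tg(\pi_2K_S)\subseteq\Tg(F')$.
\end{lemma}
\begin{proof}
By (S2), $\pi_1[K_S(\sigma)]=F(\sigma)\neq\emptyset$. By (S1), $K_S(\sigma)\subseteq K_S(\sigma|C)$.

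Given the witness $(\sigma,y)$, choose $(\sigma,\sigma')\in S$ with $y\in F'(\sigma')$. Let $C\neq\AG$ and $y'\in F'(\sigma'|C)$. Since $\sigma'$ answers $\sigma$, some $x'\in F(\sigma|C)$ has $(x',y')\in Z$. By (S1), $(x',y')\in K_S(\sigma|C)$. So $y'\in T(C)$.
\end{proof}

\section{Failure of interpolation for the two fragments of $\CC$}\label{s:fail}

\subsection{Naming lemma}

\begin{lemma}[Naming]\label{l:naming}
For every $\theta\in\GP$, the class of models of $\theta$ has an implicit definition in $\CC$ whose common atoms are those of $\theta$. If $\theta\in\GP_\AB$, both of its formulas can be taken in $\CC_\AB$. If $\theta\in\GP_\LI$, both can be taken in $\CC_\LI$.
\end{lemma}
\begin{proof}
Push all negations down to the atoms. We define a translation $\theta^+$. It fixes $\top$, $\bot$ and literals, and commutes with $\wedge$ and $\vee$. For each occurrence of a modal operator, take fresh atoms $e_c$ for the agents, or $e_C$ for the coalitions, and put
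\begin{align*}
\ga\gamma^+&=\bigwedge_{c}\can ce_c\ \wedge\ \Box\bigwedge_C\Big(\gamma(C)^+\vee\bigvee_{c\in C}\neg e_c\Big),\\
\gd\gamma^+&=\bigwedge_C[C](\gamma(C)^+;[\AG]\neg e_C)\ \wedge\ \Box\bigvee_Ce_C.
\end{align*}
The conjunct $[C](\gamma(C)^+;[\AG]\neg e_C)$ says that every joint action of $C$ with an outcome satisfying $e_C$ has an outcome satisfying $\gamma(C)^+$.

First, $\theta^+\models\theta$, by induction. For $\ga\gamma$, let each $c$ choose an action guaranteeing $e_c$. The resulting profile $\rho$ is such that $\rho|C$ guarantees $\gamma(C)^+$ for all $C$. For $\gd\gamma$, the outcome of any profile $\rho$ satisfies some $e_C$, and then $\rho|C$ has an outcome satisfying $\gamma(C)^+$.

Second, every model of $\theta$ has an $\at(\theta)$-variant satisfying $\theta^+$. At each state $h$ of the unravelling, do the following.
\begin{itemize}
\item For each occurrence $\ga\gamma$ true at $h$, choose a profile $\rho_0$ that makes it true. Let $e_c$ hold at $h\rho$ if and only if $\rho(c)=\rho_0(c)$.
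\item For each occurrence $\gd\gamma$, let $e_C$ hold at $h\rho$ if and only if $\rho|C$ has an outcome at $h$ satisfying $\gamma(C)$.
\end{itemize}
There is no conflict, since $h\rho$ determines $h$ and $\rho$. By induction on occurrences of subformulas $\chi$, the formula $\chi^+$ is now true wherever $\chi$ is.

Use disjoint fresh atoms for $\theta^+$ and $(\neg\theta)^+$. By the two claims, $(\theta^+,\neg(\neg\theta)^+)$ is the required implicit definition. The translation sends ability formulas to ability formulas and liability formulas to liability formulas, which gives the rest.
\end{proof}

\subsection{Inexpressibility lemma}

Let $X_0=\{\mathbf{pqr},\mathbf{pq},\mathbf p,\mathbf q\}$ be a set of four states. Each is labelled with the atoms in its name and is its own only successor. Fix an agent $b$, and let $A=\AG-\{b\}$. Let $\theta_0=\ga\gamma$, where $\gamma(A)=p$, $\gamma(\{b\})=q$, $\gamma(\AG)=r$, and all other goals are $\top$.

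\begin{lemma}[Inexpressibility]\label{l:inexp}
No $\CSR$ formula is equivalent to $\theta_0$.
\end{lemma}
\begin{proof}
Give every agent the actions $0$ and $1$. Obtain $F_0(\sigma)$ from $X_0$ by deleting $\mathbf q$ if all members of $A$ play $1$, and deleting $\mathbf p$ if $b$ plays $1$. Let $F_1$ be like $F_0$, except that it has the value $\{\mathbf{pq}\}$ at the two profiles where $A$ is unanimous and $b$ plays the other action. Let $F_2$ be like $F_1$, except that it also has the value $\{\mathbf{pq}\}$ at the profile where everybody plays $1$. These are forms. Put $s_i=\st(\emptyset,R(F_i))$ for $i=1,2$.

In both games, $\rho|A$ guarantees $p$ and $\rho|\{b\}$ guarantees $q$ exactly when all entries of $\bar\rho$ are $1$. So $s_1\Vdash\theta_0$ and $s_2\nVdash\theta_0$.

We show that $s_1$ and $s_2$ agree on $\CSR$. Consider an operator with coalitions $C,D$, whose second argument has the truth set $V\subseteq X_0$. Joint actions other than profiles have the same outcome sets in the two games. This settles the following cases.
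\begin{itemize}
\item $C\cup D\neq\AG$. No profile is involved.
\item $C=\AG$. Only the set of all outcomes matters.
\item $C\neq\AG=C\cup D$, for $O_c$ and $O_\beta$. They say that some, respectively every, good $\sigma$ has an outcome in $V$.
\item $C=\emptyset$, for $O_\alpha$. It coincides with $O_\beta$.
\end{itemize}

There remains $O_\alpha$ with $\emptyset\neq C\neq\AG=C\cup D$. We may assume that a good $\sigma$ exists. Goodness depends only on the core. So by Lemma~\ref{l:real}, $O_\alpha$ holds at $s_i$ if and only if $W_i(\tau)\subseteq V$ for some $\tau$ with domain $\AG-C$, where
\[
W_i(\tau)=\bigcup\{F_i(\bar\sigma\cup\bar\tau)\mid\sigma\text{ is good}\}.
\]
The sets $W_1(\tau)$ and $W_2(\tau)$ both contain $\mathbf{pq}$, and they can differ only on $\mathbf{pqr}$.

\textbf{Case 1:} some good $\sigma$ has $\bar\sigma(c)=*$ for some $c\in C$. Then both sets contain $\mathbf{pqr}$, so they are equal.

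\textbf{Case 2:} there is no such $\sigma$. Replacing $0$ with $*$ does not change $F_0$, so the core of every good $\sigma$ is $1$ throughout $C$. If $C$ contained some but not all members of $A$, their entries could also be replaced with $*$. Hence $C=A$ or $C=\{b\}$. A joint action $\tau$ whose core is $0$ throughout $\AG-C$ then has $W_1(\tau)=W_2(\tau)=\{\mathbf{pq}\}$. So at both states, $O_\alpha$ holds if and only if $\mathbf{pq}\in V$.
\end{proof}

\begin{theorem}[Failure of interpolation]
Each of $\CC_\AB$ and $\CC_\LI$ contains an implicit definition with no interpolant in $\CSR$. Hence these fragments, $\CC$ and $\CSR$ have neither $\Delta$-interpolation nor Craig interpolation.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:naming} to $\theta_0$ and to its negation. Then use Lemmas~\ref{l:unique} and~\ref{l:inexp}.
\end{proof}

\section{Least extensions of the two fragments with interpolation}\label{s:frag}

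\subsection{Amalgamation lemma for $\GP_\AB$}

Write $s\leq^d_Pt$ if every $\GP_\AB$ formula over $P$ of depth at most $d$ that is true at $s$ is true at $t$. Write $s\leq_Pt$ if this holds for all $d$.

For a class $U$ of states, let $\chi^{d,P}_U$ be the disjunction, over $s\in U$, of the conjunction of all such formulas true at $s$. Up to equivalence, it is a $\GP_\AB$ formula over $P$ of depth at most $d$. It holds at $t$ exactly when $s\leq^d_Pt$ for some $s\in U$.

\begin{lemma}[Amalgamation for $\GP_\AB$]\label{l:amalgAB}
If $s\leq^d_{P\cap Q}t$, then there is a state $u$ with $s\leq^d_Pu\leq_Qt$.
\end{lemma}
\begin{proof}
The labels of $s$ and $t$ agree on $P\cap Q$. Choose $L$ agreeing with $L^s$ on $P$ and with $L^t$ on $Q$. We use induction on $d$. For $d=0$, take $u=\st(L,G^t)$.

Suppose $s\leq^{d+1}_{P\cap Q}t$. Let $X$ and $Y$ be the sets of successors of $s$ and $t$, and let $Z=\{(x,y)\in X\times Y\mid x\leq^d_{P\cap Q}y\}$. Write $\chi_U$ for $\chi^{d,P\cap Q}_U$.

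We claim that the set $S$ of all pairs $(\sigma,\sigma')$ with $\sigma'$ answering $\sigma$ is a response from $G^s$ to $G^t$ along $Z$. Only (S2) needs proof. Given $x\in G^s(\sigma)$, put $\gamma(\AG)=\chi_{\{x\}}$, and $\gamma(C)=\chi_{G^s(\sigma|C)}$ for $C\neq\AG$. Then $s\Vdash\ga\gamma$, so $t\Vdash\ga\gamma$. A profile making this true at $t$ answers $\sigma$, and its outcome $y$ has $(x,y)\in Z$.

For $z=(x,y)\in Z$, the inductive hypothesis gives a state $w(z)$ with $x\leq^d_Pw(z)\leq_Qy$. Put $u=\st(L,wR(K_S))$. By the choice of $L$, it suffices to check formulas $\ga\gamma$. We use Lemma~\ref{l:real}(3).

Let $\ga\gamma\in\GP_\AB$ be over $P$, of depth at most $d+1$, and true at $s$. Since $\pi_1K_S=G^s$, the target $C\mapsto\{(x,y)\in Z\mid x\Vdash\gamma(C)\}$ is in $\Tg(K_S)$. So is the larger target $C\mapsto\{z\mid w(z)\Vdash\gamma(C)\}$. Hence $u\Vdash\ga\gamma$.

Let $\ga\gamma\in\GP_\AB$ be over $Q$ and true at $u$. Then $C\mapsto\{z\mid w(z)\Vdash\gamma(C)\}$ is in $\Tg(K_S)$. So is the larger target $C\mapsto\{(x,y)\in Z\mid y\Vdash\gamma(C)\}$. Since $\Tg(\pi_2K_S)\subseteq\Tg(G^t)$, we get $t\Vdash\ga\gamma$.
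\end{proof}

\subsection{Interpolation and minimality}

\begin{theorem}[Least extensions of the fragments]
$\GP_\AB$ is the least extension of $\CC_\AB$ with Craig interpolation, and $\GP_\LI$ is the least extension of $\CC_\LI$ with Craig interpolation.
\end{theorem}
\begin{proof}
Let $\phi\models\psi$ in $\GP_\AB$. Put $P=\at(\phi)$ and $Q=\at(\psi)$, let $d$ be the depth of $\phi$, and let $U$ be the class of its models. Then $\theta=\chi_U^{d,P\cap Q}$ follows from $\phi$. If $t\Vdash\theta$, then $s\leq^d_{P\cap Q}t$ for some $s\in U$. The state $u$ from Lemma~\ref{l:amalgAB} satisfies $\phi$, hence $\psi$. So $t\Vdash\psi$. Interpolation for $\GP_\LI$ follows by contraposition.

Minimality follows from Lemmas~\ref{l:naming} and~\ref{l:unique}.
\end{proof}

\paragraph{Remarks}
The two fragments of $\CL$ treated in \cite{LJ} need no repair. Define $\leq^d_P$ and $\chi_U$ by ability formulas of $\CL$, and replace $K_S$ with $K(\sigma)=Z\cap(G^s(\sigma)\times Y)$. The formulas $\can\AG\chi_{\{x\}}$ show that $\pi_1K=G^s$. The formulas $\can{\dom(\sigma)}\chi_{G^s(\sigma)}$ show that $\dom(\sigma)$ can keep the outcome at $t$ within $\pi_2[K(\sigma)]=Z[G^s(\sigma)]$. The same induction therefore gives Craig interpolation for these fragments.

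\section{$\CC$ has no least extension with interpolation}\label{s:noleast}

\subsection{Amalgamation lemma relative to an agent}

Fix an agent $a$. A joint action $\tau$ is \emph{$a$-free} if $\tau(a)=*$. For such $\tau$, let $\Tg(F,\tau)$ be the set of targets having a witness $(\sigma,x)$ in $F$ in which $\sigma$ agrees with $\tau$ outside $a$.

\begin{definition}[$a$-equivalence of forms]
For forms over the same set, $F\sim_aF'$ if there are relations $E_c\subseteq(F_c\cup\{*\})\times(F'_c\cup\{*\})$, for $c\neq a$, such that:
\begin{enumerate}
\item each $E_c$ contains $(*,*)$ and projects onto both factors;
\item $\Tg(F,\tau)=\Tg(F',\tau')$ whenever $\tau,\tau'$ are $a$-free and $(\tau(c),\tau'(c))\in E_c$ for all $c\neq a$.
\end{enumerate}
\end{definition}

This is an equivalence relation. If $F\sim_aF'$, then $\Tg(F)=\Tg(F')$, and $fF\sim_afF'$ for every map $f$. Also $F\sim_aR(F)$. To see this, relate each entry to its core and use Lemma~\ref{l:real}, letting $a$ supply the required group component.

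\begin{lemma}[Amalgamation of forms]\label{l:amalgF}
Let $F$ and $F'$ be forms over $X$ and $Y$, and let $f:X\to W$ and $g:Y\to W$ satisfy $fF\sim_agF'$. Then there is a form $K$ over $Z=\{(x,y)\mid f(x)=g(y)\}$ with $\pi_1K\sim_aF$ and $\pi_2K\sim_aF'$.
\end{lemma}
\begin{proof}
Take relations $E_c$ for $fF\sim_agF'$. Give each $c\neq a$ the action set $E_c$, letting a pair act as its first entry in $F$ and as its second entry in $F'$. This replaces $F$ and $F'$ with $a$-equivalent forms. So we may assume that they have the same $a$-free joint actions $\tau$, and that $\Tg(fF,\tau)=\Tg(gF',\tau)$. Targets that restrict only $\AG$ then show that $f[F(\tau)]=g[F'(\tau)]$. In particular, $\tau$ answers itself along $Z$.

Let $S$ consist of the pairs $(\sigma,\sigma')$ such that $\sigma'$ answers $\sigma$, the two agree outside $a$, and $\sigma'=\sigma$ if $\sigma$ is $a$-free. Then (S1) holds, and (S2) holds for $a$-free $\sigma$. For any other $\sigma$ and $x\in F(\sigma)$, put $T(\AG)=\{f(x)\}$, and $T(C)=f[F(\sigma|C)]$ for $C\neq\AG$. The pair $(\sigma,f(x))$ is a witness for $T$ in $fF$. So $T$ has a witness $(\sigma',f(x))$ in $gF'$ with $\sigma'$ agreeing with $\sigma$ outside $a$. This gives (S2). Put $K_1=K_S$.

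Exchanging the roles of $F$ and $F'$, we obtain a form $K_2$ over $Z$ with $\pi_2K_2=F'$. For $a$-free $\tau$, both $K_1(\tau)$ and $K_2(\tau)$ equal $Z\cap(F(\tau)\times F'(\tau))$. So $K_1$ and $K_2$ can be glued into a form $K$ in which $a$ has the disjoint union of $F_a$ and $F'_a$ as its action set. Then
\[
\Tg(\pi_2K,\tau)=\Tg(\pi_2K_1,\tau)\cup\Tg(F',\tau)=\Tg(F',\tau),
\]
where the second equality is by Lemma~\ref{l:transfer}. Thus $\pi_2K\sim_aF'$. Symmetrically, $\pi_1K\sim_aF$.
\end{proof}

\begin{definition}[$a$-equivalence of states]
Put $s\sim^0_Pt$ if $L^s$ and $L^t$ agree on $P$. Put $s\sim^{d+1}_Pt$ if they agree on $P$ and $fG^s\sim_afG^t$, where $f$ is the quotient map of $\sim^d_P$ on a set containing the successors of $s$ and $t$.
\end{definition}

Since maps preserve $\sim_a$, the choice of this set is irrelevant. For the same reason, an induction shows that each $\sim^d_P$ is an equivalence relation, and that it becomes coarser as $d$ or $P$ decreases.

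\begin{lemma}\label{l:basic}
Let $L$ and $L'$ agree on $P$.
\begin{enumerate}
\item If $G$ is a game over $I$ and $f(i)\sim^d_Pg(i)$ for all $i\in I$, then $\st(L,fG)\sim^{d+1}_P\st(L',gG)$.
\item If $G\sim_aH$ are games over a set of states, then $\st(L,G)\sim^d_P\st(L',H)$ for all $d$.
\item Every state is $\sim^d_P$-related to its $P$-variants.
\item If $s\sim^d_Pt$, then $s$ and $t$ agree on the $\GP$ formulas over $P$ of depth at most $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1) the quotient games are equal, and in (2) they are $a$-equivalent. (3) follows by induction from (1), taking for $I$ the set of profiles at the state. For (4), use induction on $d$. The truth sets of the goals are unions of $\sim^{d-1}_P$-classes, and the two quotient games have the same targets.
\end{proof}

\begin{lemma}[Amalgamation of states]\label{l:amalgS}
If $s\sim^d_{P\cap Q}t$, then there is a state $u$ with $s\sim^d_Pu\sim^d_Qt$.
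\end{lemma}
\begin{proof}
Choose $L$ as in Lemma~\ref{l:amalgAB}. For $d=0$, any state with label $L$ will do. Suppose $s\sim^{d+1}_{P\cap Q}t$. Let $Z$ be the relation $\sim^d_{P\cap Q}$ between the successors of $s$ and those of $t$. Lemma~\ref{l:amalgF} gives a form $K$ over $Z$ with $\pi_1R(K)\sim_a\pi_1K\sim_aG^s$, and likewise $\pi_2R(K)\sim_aG^t$. For $z=(x,y)\in Z$, choose by induction $w(z)$ with $x\sim^d_Pw(z)\sim^d_Qy$. Put $u=\st(L,wR(K))$. By Lemma~\ref{l:basic}(1,2),
\[
u\sim^{d+1}_P\st(L^s,\pi_1R(K))\sim^{d+1}_Ps.
\]
Symmetrically, $u\sim^{d+1}_Qt$.
\end{proof}

\subsection{One extension with interpolation for each agent}

\begin{definition}[The language $\CC^a$]
Add to the grammar of $\CC$ the formulas $\exists Q\,\phi$. Such a formula has the same depth $d$ as $\phi$, and its set of atoms is $P=\at(\phi)-Q$. It is true at $s$ if $\phi$ is true at some $t\sim^d_Ps$.
\end{definition}

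A formula of $\CC^a$ over $P$ of depth at most $d$ is invariant under $\sim^d_P$. This follows by induction on formulas. The modal case is as in Lemma~\ref{l:basic}(4), and the quantifier case follows from transitivity. By Lemma~\ref{l:basic}(3), $\CC^a$ is a language.

\begin{lemma}\label{l:CCa}
$\CC^a$ has Craig interpolation.
\end{lemma}
\begin{proof}
Let $\phi\models\psi$, $P=\at(\phi)$ and $Q=\at(\psi)$. By conjoining $\Box\cdots\Box\top$ to $\phi$, we may assume that its depth $d$ is at least that of $\psi$. The formula $\exists(P-Q)\,\phi$ follows from $\phi$. If it holds at $t$, then $s\sim^d_{P\cap Q}t$ for some $s\Vdash\phi$. The state $u$ from Lemma~\ref{l:amalgS} satisfies $\phi$, hence $\psi$. So $t\Vdash\psi$.
\end{proof}

\subsection{Absence of a least extension}

\begin{theorem}[No least extension]
$\CC$ has extensions with Craig interpolation, but no least one. No language between $\CC$ and $\GP$, including $\GP$ itself, has Craig interpolation.
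\end{theorem}
\begin{proof}
Take distinct agents $a$ and $b$. Each of the following formulas joins an ability to a liability:
\begin{align*}
\phi&=\can a(p\wedge(\neg e\vee r))\wedge\neg\coop bq\AG{\neg e},\\
\chi&=\can b(q\wedge(\neg e'\vee\neg r))\wedge\neg\coop ap\AG{\neg e'}.
\end{align*}
We have $\phi\models\neg\chi$. Indeed, suppose both hold, and let $a$ and $b$ play the actions given by the first conjuncts. By the second conjuncts, any outcome satisfies $e$ and $e'$. It then satisfies both $r$ and $\neg r$.

Define a form $F$ over $X_0$. Agents $a$ and $b$ have the actions $0,1$, and every other agent has one action. Put
\[
F(\sigma)=\begin{cases}
X_0&\text{if }\sigma(a)=\sigma(b)=*,\\
X_0-\{\mathbf q\}&\text{if }\sigma(a)\neq*=\sigma(b),\\
X_0-\{\mathbf p\}&\text{if }\sigma(a)=*\neq\sigma(b),\\
\{\mathbf{pqr}\}&\text{if $a$ and $b$ play the same action},\\
\{\mathbf{pq}\}&\text{if $a$ and $b$ play different actions}.
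\end{cases}
\]
Obtain $F^a$ by giving $a$ an action $2$ that yields $\{\mathbf{pqr}\}$ against both actions of $b$. Obtain $F^b$ by giving $b$ an action $2$ that yields $\{\mathbf{pq}\}$ against both actions of $a$. The first three clauses stay in force. Let $s,s^a,s^b$ have the empty label and the games $R(F),R(F^a),R(F^b)$.

In the unravelling of $s^a$, let $e$ hold after a first profile $\rho$ if and only if $\bar\rho(b)\neq*$. This variant satisfies $\phi$: agent $a$ plays $(2,0)$, and an action of $b$ guarantees $q$ only if its core is not $*$. Symmetrically, a $\{p,q,r\}$-variant of $s^b$ satisfies $\chi$. So every interpolant for $\phi\models\neg\chi$, in any language, is true at $s^a$ and false at $s^b$.

On the other hand, $F\sim_aF^a$ through the identity relations. In a witness with $\sigma(a)=2$, we can replace $2$ with $\sigma(b)$, or with $0$ if $\sigma(b)=*$, without changing any $F^a(\sigma|C)$. Similarly, $F\sim_bF^b$. By Lemma~\ref{l:basic}, $s$ and $s^a$ agree on $\CC^a$ and on $\GP$, while $s$ and $s^b$ agree on $\CC^b$ and on $\GP$.

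Hence no interpolant is expressible in $\GP$, and none is expressible in both $\CC^a$ and $\CC^b$. By Lemma~\ref{l:CCa}, a least extension with Craig interpolation would contain an interpolant expressible in both.
\end{proof}

\section{Implicit definability in $\CC$ and $\GP$}\label{s:delta}

\subsection{Redundant extensions and a zigzag lemma}

\begin{definition}[Redundant extensions]
Let $G$ and $H$ be games over $X$ with $G_c\subseteq H_c$ for all $c$. Call the actions of $G$ \emph{old} and the others \emph{new}. The game $H$ is a \emph{redundant extension} of $G$ if, in every profile $\rho$ of $H$, the new actions can be replaced with old ones so that the resulting profile $\rho'$ has
\[
G(\rho'|C)\subseteq H(\rho|C)\quad\text{for all }C.
\]
\end{definition}

Taking $C=\AG$, we see that $\rho$ and $\rho'$ have the same outcome. In particular, $G$ and $H$ agree on old profiles. From now on we identify games that differ only in the names of their actions.

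\begin{lemma}[Zigzag]\label{l:zigzag}
Let $G$ and $H$ be games over $X$ with $\Tg(G)=\Tg(H)$. There are games $G',V,H'$ over $X$ such that $G'$ is a redundant extension of both $G$ and $V$, and $H'$ is a redundant extension of both $V$ and $H$. If $X$, $G$ and $H$ are finite, then $G'$, $V$ and $H'$ can be taken finite.
\end{lemma}

The idea resembles the integer games of implementation theory. Each agent announces a rank, and the highest rank decides whether $G$ or $H$ is played. The actions of lower rank are translated into that game. A new top rank is redundant, because any few ranks can already be outbid.

\begin{proof}
By hypothesis, $G(\epsilon)=H(\epsilon)$. Moreover, for $M,M'\in\{G,H\}$, every profile $\rho$ of $M$ has a \emph{translation}: a profile $\rho'$ of $M'$ with $M'(\rho'|C)\subseteq M(\rho|C)$ for all $C$.

\textbf{Ranks.} Take a set $I$, a binary relation $\prec$ on it, and a game $M_i\in\{G,H\}$ for each $i\in I$, such that:
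\begin{itemize}
\item[(I1)] $\prec$ has no cycle of length at most $n$;
\item[(I2)] for each $J\subseteq I$ with $|J|\leq n$ and each $M\in\{G,H\}$, there is $j\in I$ with $M_j=M$ and $i\prec j$ for all $i\in J$.
\end{itemize}
The natural numbers with their order, and with $G$ and $H$ alternating, will do.

For a finite $I$, we use \cite[Theorem 4.4]{AHL}: \emph{for all positive $k,l$, there is a finite digraph in which every directed cycle has length at least $k$, and for every set of at most $l$ vertices, some vertex has an arc to all of them.} Take $k=n+1$ and $l=n$. Let $I$ contain two copies of each vertex, one carrying $G$ and one carrying $H$. Put $i\prec j$ if there is an arc from the vertex of $j$ to the vertex of $i$.

Add a rank $\infty$, with $M_\infty=G$ and $i\prec\infty$ for all $i\in I$.

\textbf{A form.} We define a form $U'$ over $X$. The actions of $c$ are the pairs $(j,x)$, where $j\in I\cup\{\infty\}$ and $x$ is an action of $c$ in $M_j$. Put $U'(\epsilon)=G(\epsilon)$.

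Let $\sigma\neq\epsilon$, and let $J$ be the set of ranks in $\sigma$. A \emph{run} for $\sigma$ consists of a linear order $<$ on $J$ extending $\prec$, and a profile $\rho_j$ of $M_j$ for each $j\in J$, such that:
\begin{itemize}
\item[(R1)] if $\sigma(c)=(j,x)$, then $\rho_j(c)=x$;
\item[(R2)] if $i<j$, $C\subseteq\dom(\sigma)$, and all members of $C$ have rank at most $i$ in $\sigma$, then $M_j(\rho_j|C)\subseteq M_i(\rho_i|C)$.
\end{itemize}
The \emph{value} of the run is $M_m(\rho_m|\dom(\sigma))$, where $m$ is its top rank. Let $U'(\sigma)$ be the union of the values of all runs for $\sigma$.

Runs exist. By (I1), there is a suitable linear order. Choose the first profile to satisfy (R1). Obtain each later $\rho_j$ by translating the preceding profile into $M_j$, and then overwriting the entries of the agents of rank $j$ as (R1) requires. The overwriting does not affect the coalitions in (R2). So $U'(\sigma)\neq\emptyset$.

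For every run for $\sigma$ with top rank $m$, and every coalition $C$, we have
\begin{equation}\label{e:run}
M_m\big(\rho_m|(C\cap\dom(\sigma))\big)\subseteq U'(\sigma|C).
\end{equation}
This is clear if $\sigma|C=\epsilon$. Otherwise, keep only the ranks occurring in $\sigma|C$. This gives a run for $\sigma|C$, whose value contains the left side by (R2). It follows from \eqref{e:run} that $U'(\sigma)\subseteq U'(\sigma|C)$. So $U'$ is a form.

Let $U$ be the restriction of $U'$ to the actions with ranks in $I$. Put $V=R(U)$ and $G'=R(U')$. Note that $V$ does not depend on $M_\infty$.

\textbf{$G'$ is a redundant extension of $V$.} Let $\rho$ be a profile of $G'$, and let $J$ be the set of ranks from $I$ in it. By (I2), choose $j$ above all of $J$ with $M_j=G$. By (I1), $j\notin J$, and $j\prec i$ holds for no $i\in J\cup\{j\}$. Obtain $\rho'$ by replacing the rank $\infty$ with $j$. This renaming preserves $\prec$ in both directions, and it preserves the games attached to the ranks. So it induces a bijection of runs, and $U(\bar\rho'|C)=U'(\bar\rho|C)$ for all $C$. By Lemma~\ref{l:real}(2), $V(\rho'|C)=G'(\rho|C)$ for $C\neq\AG$. The outcomes are also equal, since the group components are unchanged.

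\textbf{$G'$ is a redundant extension of $G$.} Identify an action $x$ of $G$ with $((\infty,x),0)$. Let $\rho$ be a profile of $G'$ with core $\sigma$ and outcome $y\in U'(\sigma)$. If $\sigma=\epsilon$, then $\rho$ contains no old action, and any profile of $G$ with outcome $y$ will do.

Otherwise, choose a run for $\sigma$ whose value contains $y$, with top rank $m$. The entries of $\rho_m$ outside $\dom(\sigma)$ play no role in the run, so we may assume that its outcome is $y$. By this and \eqref{e:run}, $M_m(\rho_m|C)\subseteq G'(\rho|C)$ for all $C$. If $m=\infty$, then $\rho_m$ is a profile of $G$, and it keeps the old actions of $\rho$ by (R1). If $m\neq\infty$, then $\rho$ contains no old action, and a translation of $\rho_m$ into $G$ will do.

Finally, the same construction with $M_\infty=H$ gives $H'$.
\end{proof}

\subsection{Lifting lemma}

Fix $P$, and an agent $a$ for the relations $\sim^k_P$. Write $s\Rightarrow_kt$ if, for every $P$-variant $s'$ of $s$, there is $t'\sim^k_Pt$ that agrees with $s'$ on all $\GP$ formulas of depth at most $k$, over all atoms. Informally, any way of interpreting auxiliary atoms at $s$ can be imitated at $t$. This relation is reflexive.

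\begin{lemma}[Lifting]\label{l:lift}
Let $L$ and $L'$ agree on $P$.
\begin{enumerate}
\item If $G$ is a game over $I$ and $f(i)\Rightarrow_kg(i)$ for all $i\in I$, then $\st(L,fG)\Rightarrow_{k+1}\st(L',gG)$.
\item If $H$ is a redundant extension of $G$ over a set of states, then $\st(L,G)\Rightarrow_k\st(L',H)$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $s'$ be a $P$-variant of $\st(L,fG)$. If $\rho$ has outcome $i$ in $G$, then its outcome $s'_\rho$ at $s'$ is a $P$-variant of $f(i)$. Choose $t'_\rho\sim^k_Pg(i)$ agreeing with $s'_\rho$ up to depth $k$. Let $t'$ have the label and the actions of $s'$, with outcomes $t'_\rho$. Then $t'$ agrees with $s'$ up to depth $k+1$. By Lemma~\ref{l:basic}(1), $t'\sim^{k+1}_P\st(L',gG)$.

(2) Let $s'$ be a $P$-variant of $\st(L,G)$, and let $\hat G=G^{s'}$. Distinct profiles have distinct outcomes in $\hat G$, so there is a map $f$ with $f\hat G=G$. Each successor $y$ of $s'$ is a $P$-variant of $f(y)$. Let $Z$ be the set of all pairs $(f(y),y)$.

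A joint action $\sigma'$ of $\hat G$ answers a joint action $\sigma$ of $H$ exactly when $G(\sigma'|C)\subseteq H(\sigma|C)$ for all $C\neq\AG$. Let $S$ consist of those answering pairs $(\sigma,\sigma')$ in which $\sigma'$ results from $\sigma$ by replacing the new actions with old ones. Clearly (S1) holds. For (S2), let $x\in H(\sigma)$, and extend $\sigma$ to a profile $\rho$ with outcome $x$. Take $\rho'$ as in the definition of redundant extensions. Then $\sigma'=\rho'|\dom(\sigma)$ and the outcome of $\rho'$ in $\hat G$ are as required. So $S$ is a response from $H$ to $\hat G$ along $Z$.

By Lemma~\ref{l:transfer}, $\pi_1K_S=H$ and $\Tg(\pi_2K_S)\subseteq\Tg(\hat G)$. If $\sigma$ contains no new action, then $S$ relates it to itself and to nothing else, so $\pi_2[K_S(\sigma)]=\hat G(\sigma)$. Hence $\Tg(\pi_2K_S)=\Tg(\hat G)$. It follows that $t'=\st(L^{s'},\pi_2R(K_S))$ agrees with $s'$ on all $\GP$ formulas. By Lemma~\ref{l:basic}(1--3),
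\[
t'\sim^k_P\st(L',\pi_1R(K_S))\sim^k_P\st(L',H).\qedhere
\]
\end{proof}

\subsection{Explicit definability by induction}

Write $s\equiv^k_Pt$ if $s$ and $t$ agree on the $\GP$ formulas over $P$ of depth at most $k$. Call $s$ and $t$ \emph{$(k,m)$-connected} if there is a chain
\[
s=s_0\Rightarrow_ks_1\Leftarrow_ks_2\Rightarrow_k\cdots\Leftarrow_ks_{2m}=t.
\]
Such chains can be reversed and concatenated.

\begin{lemma}[Connection]\label{l:conn}
Let $m_0=1$ and $m_{k+1}=2m_k+2$. If $s\equiv^k_Pt$, then $s$ and $t$ are $(k,m_k)$-connected.
\end{lemma}
\begin{proof}
If $s\equiv^0_Pt$, then $s\Rightarrow_0t$, taking $t'=s'$. So $s\Rightarrow_0t\Leftarrow_0t$.

Suppose $s\equiv^{k+1}_Pt$. Choose one representative from each $\equiv^k_P$-class among the successors of $s$ and $t$. Let $g$ send each successor to its representative. By induction, every successor $x$ is $(k,m_k)$-connected to $g(x)$. These chains all have the same shape, so we can apply Lemma~\ref{l:lift}(1) to them one position at a time. Thus $s$ is $(k+1,m_k)$-connected to $\st(L^s,gG^s)$, and $t$ is $(k+1,m_k)$-connected to $\st(L^t,gG^t)$.

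The preimage under $g$ of any set of representatives is defined, among the successors, by a formula over $P$ of depth at most $k$. Hence $s\equiv^{k+1}_Pt$ gives $\Tg(gG^s)=\Tg(gG^t)$. By Lemmas~\ref{l:zigzag} and~\ref{l:lift}(2), $\st(L^s,gG^s)$ and $\st(L^t,gG^t)$ are $(k+1,2)$-connected. Concatenate the three chains.
\end{proof}

\begin{theorem}[Implicit definability]
For a class $\mathcal K$ of states, the following are equivalent:
\begin{enumerate}
\item $\mathcal K$ has an implicit definition in $\CC$;
\item $\mathcal K$ has an implicit definition in $\GP$;
\item $\mathcal K$ is defined by a $\GP$ formula.
\end{enumerate}
Moreover, $\GP$ is the least extension of $\CC$ with $\Delta$-interpolation.
\end{theorem}
\begin{proof}
Clearly (1) implies (2), and (3) implies (1) by Lemma~\ref{l:naming}.

Let $(\phi,\psi)$ be an implicit definition of $\mathcal K$ in $\GP$. Put $P=\at(\phi)\cap\at(\psi)$, and let $d$ bound the depths of both formulas. No model of $\phi$ is $\sim^d_P$-related to a model of $\neg\psi$, since Lemma~\ref{l:amalgS} would then give a model of $\phi\wedge\neg\psi$. By Lemma~\ref{l:basic}(3), each state in $\mathcal K$ is $\sim^d_P$-related to a model of $\phi$, and each state outside $\mathcal K$ to a model of $\neg\psi$. Therefore every state related to a model of $\phi$ is in $\mathcal K$, and every state related to a model of $\neg\psi$ is outside $\mathcal K$.

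Suppose $s\Rightarrow_dt$. If $s\in\mathcal K$, then a $P$-variant of $s$ satisfies $\phi$. So some $t'\sim^d_Pt$ satisfies $\phi$, and $t\in\mathcal K$. If $s\notin\mathcal K$, the same argument with $\neg\psi$ gives $t\notin\mathcal K$.

By Lemma~\ref{l:conn}, $\mathcal K$ is therefore a union of $\equiv^d_P$-classes. There are finitely many of these, and each is definable. So $\mathcal K$ is defined by a $\GP$ formula over $P$ of depth at most $d$. This proves (3), and by Lemma~\ref{l:unique} the formula is an interpolant. Minimality follows from Lemmas~\ref{l:naming} and~\ref{l:unique}.
\end{proof}

\section{Concluding remarks}

Assigning goals to all coalitions at once, as abstract game forms do, is more than a device for building countermodels. With at least two agents, it is exactly what each fragment of $\CC$ needs for Craig interpolation, and exactly what the whole logic defines implicitly. Arbitrary entailments that mix abilities and liabilities need more, and there is no least way of supplying it.

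We leave two questions open. First, we make no claim about the decidability of the languages $\CC^a$. Does $\CC$ have a decidable extension with Craig interpolation for every number of agents? Second, which properties become implicitly definable when $O_\alpha$ and $O_\beta$ are added?

\begin{thebibliography}{AvBN98}
\bibitem[AH+15]{AHL} Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta and H.~Wu. Large supports are required for well-supported Nash equilibria. arXiv:1504.03602, 2015.
\bibitem[AvBN98]{AvBN} H.~Andr\'eka, J.~van Benthem and I.~N\'emeti. Modal languages and bounded fragments of predicate logic. \emph{Journal of Philosophical Logic} 27, 1998.
\bibitem[EG22]{EG} S.~Enqvist and V.~Goranko. The temporal logic of coalitional goal assignments in concurrent multiplayer games. \emph{ACM Transactions on Computational Logic} 23, 2022. arXiv:2012.14195.
\bibitem[GE18]{GE} V.~Goranko and S.~Enqvist. Socially friendly and group protecting coalition logics. In \emph{Proceedings of AAMAS}, 2018.
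\bibitem[GJ22]{GJ} V.~Goranko and F.~Ju. A logic for conditional local strategic reasoning. \emph{Journal of Logic, Language and Information} 31, 2022.
\bibitem[LJ24]{LJ} Y.~Li and F.~Ju. Completeness of two fragments of a logic for conditional strategic reasoning. arXiv:2405.11418, 2024.
\bibitem[MSS76]{MSS} J.~A.~Makowsky, S.~Shelah and J.~Stavi. $\Delta$-logics and generalized quantifiers. \emph{Annals of Mathematical Logic} 10, 1976.
\bibitem[Olk18]{Olk} G.~K.~Olkhovikov. Restricted interpolation and lack thereof in stit logic. arXiv:1804.08306, 2018.
\bibitem[Pau02]{Pauly} M.~Pauly. A modal logic for coalitional power in games. \emph{Journal of Logic and Computation} 12, 2002.
\bibitem[PS10]{PS} D.~Pattinson and L.~Schr\"oder. Cut elimination in coalgebraic logics. \emph{Information and Computation} 208, 2010.
\bibitem[tC05]{tC} B.~ten Cate. Interpolation for extended modal languages. \emph{Journal of Symbolic Logic} 70, 223--234, 2005.
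\bibitem[tCC23]{tCC} B.~ten Cate and J.~Comer. Craig interpolation for decidable first-order fragments. arXiv:2310.08689, 2023.
\bibitem[Vis96]{Visser} A.~Visser. Uniform interpolation and layered bisimulation. In \emph{G\"odel '96}, Lecture Notes in Logic 6, 1996.
\end{thebibliography}

\end{document}
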